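# Upper Solutions Fitted in Hindsight: Martingale Duality without the Horizon Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martingale duality turns the value function of a policy into an upper bound on the optimal value of a Markov decision process. The usual guarantee multiplies the error of that value function by the effective horizon $H$. We show that this factor can be removed by letting the penalty learn along the trajectory that it penalizes. If the error lies in a $d$-dimensional space, $H$ is replaced by $O(d)$, which is optimal for $d\le H$. For a general function class it is replaced, up to logarithms, by $\sup_\delta\delta\min\{\mathrm{fat}_\delta,H\}$, where $\mathrm{fat}_\delta$ is the sequential fat-shattering dimension. A matching lower bound holds under a symmetry condition. As a consequence, an upper solution of the Bellman equation may be fitted on the same scenarios on which it is tested. This gives model-free confidence bounds that hold whether or not the class is well specified, with a fitting cost of order $1/m$ for $m$ scenarios.

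## 1 Introduction

Simulation can tell us the value $V^\pi$ of a policy $\pi$. To learn how much $\pi$ loses, we also need an upper bound on the optimal value $V^\star$, or equivalently on the gap $\Delta_\pi=V^\star-V^\pi$. Belomestny, Levin, Naumov and Samsonov [1] obtain one by their upper value iteration procedure (UVIP). The controller sees the next random transition in advance, and pays for this with a martingale penalty built from $V^\pi$. With $H=(1-\gamma)^{-1}$, the resulting bound satisfies

$$\Delta_\pi\le V^{\rm up}-V^\pi\le(1+2\gamma H)\,\|\Delta_\pi\|.\tag{1}$$

Thus an $\varepsilon$-optimal policy may be certified only as $H\varepsilon$-optimal. This loss does occur, even with three states, because the controller can exploit one error in the penalty again and again.

We ask how tight a dual bound can be if the penalty must be built without first solving the problem. Our starting point is that a controller who exploits an error has to visit states where the Bellman inequality fails. A penalty with memory can notice this and correct itself. It never observes $V^\star$, but we show that the total cost of its corrections is nevertheless governed by the complexity of the candidate value functions.

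**Contributions and Organization.**

- For a $d$-dimensional class of corrections to $V^\pi$, we construct a penalty that replaces the horizon factor in (1) by $2d+1$ when the class contains $\Delta_\pi$. The guarantee holds on every trajectory, and the class has to fit only along that trajectory (Theorem 6.1).
- We determine the best possible factor for every class with a reflection symmetry, up to $\log^3H$. The upper bound needs no symmetry. Memory and the use of observed rewards are both necessary (Theorem 6.4 and Proposition 6.5).
- We derive model-free upper estimates and computable confidence bounds that need no design points and no separate test sample (Theorems 6.2 and 6.3).

Sections 2 and 3 give the setting and the earlier work. Section 4 explains the idea, and Section 5 gives the sampling procedure. The results are stated in Section 6 and illustrated in Section 7. Section 8 lists what remains open. Appendix A contains the proofs.

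**Notations and definitions.** We write $\|\cdot\|$ for the supremum norm, $\operatorname{osc}f=\sup f-\inf f$, $[z]_+=\max\{z,0\}$ and $pf=\int f\,dp$. For a sign sequence $\sigma$ we put $\sigma_{1:t}=(\sigma_1,\dots,\sigma_t)$.

## 2 Preliminary

We consider a Markov decision process (MDP) with state space $\mathsf X$, finite action set $\mathsf A$, bounded rewards $r^a(x)$, kernels $P^a$ and discount factor $\gamma\in(0,1)$. To avoid questions of measurability we take $\mathsf X$ countable. No upper bound below depends on its size. As in [1], transitions are produced by a simulator: $X_{t+1}=\psi(X_t,a_t,\xi_t)$, with i.i.d. seeds $\xi_t$ and $X_0=x$.

For a bounded function $V$, its *violation* is

$$\rho_V(x,a)=\big[r^a(x)+\gamma P^aV(x)-V(x)\big]_+ .$$

Following [1], $V$ is an *upper solution* if $\rho_V\equiv0$. Every upper solution dominates $V^\star$, and $V^\star$ is itself an upper solution.

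A *penalty* is a uniformly bounded sequence of functions $\Phi_t$ of the next state. Each may depend on $(X_0,a_0,\dots,X_t,a_t)$, and must satisfy $P^{a_t}\Phi_t(X_t)=0$. Define

$$U_\Phi=\sum_{t\ge0}\gamma^t\big(r^{a_t}(X_t)-\gamma\Phi_t(X_{t+1})\big),\qquad V^{\rm up}_\Phi(x)=\sup\mathsf E\,U_\Phi ,$$

where the supremum is over strategies in which $a_t$ may depend on $\xi_0,\dots,\xi_t$. The penalty has mean zero under every ordinary policy, so $V^{\rm up}_\Phi\ge V^\star$. UVIP computes $V^{\rm up}_\Phi$ for

$$\Phi^\pi_t(y)=V^\pi(y)-P^{a_t}V^\pi(X_t).$$

Our upper bounds on $U_\Phi$ hold on every trajectory. They therefore also cover the perfect information relaxation, in which the controller sees all seeds in advance.

## 3 Related Works

Martingale duality for control is due to Rogers [2] and Brown, Smith and Sun [3]; see [4] for the infinite horizon. This theory permits penalties that depend on the history. The general-purpose constructions we know generate the penalty from a function that is fixed before the scenario starts. That function may come from pathwise optimization [5], regression [6], iteration of the dual [7], $Q$-learning [8] or a neural network [9, 10]. For general MDPs, the available guarantees accumulate its error over the horizon. For optimal stopping a square root of the horizon suffices [5]. Section 7 gives an example in which our penalty beats every fixed function from the same class by a factor of order $H$.

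Our sampling procedure minimizes an objective like that of constraint sampling and the smoothed linear program [11, 12]. The guarantees there concern the approximation of a linear program by independently sampled constraints. We prove that the in-sample optimum, with an explicit correction, is itself an upper estimate of $V^\star$. Combining UVIP with real-time dynamic programming [13] was proposed as future work in [1].

Our tools come from online algorithms. Lemma A.2 adapts the analysis of exponential weights with switching costs [14], and its recursive use follows the treatment of hierarchical metrics in [15]. Proposition A.1 draws on perturbed leaders [16] and Steiner point methods [17]. Chasing consistent parameters was used for robust control in [18]. Lemma A.3 is the known expert construction of [19, 20]. The reward-free part of Theorem 6.4 applies the relaxation method of [21], in the spirit of [22]. Bounds linear in the sequential fat-shattering dimension are known for realizable online regression [23], where the learner is told the values of the target. Here those values are never observed.

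## 4 Local Penalties and the Main Concept

A *rule* assigns a penalty to each MDP and policy. It may use $V^\pi$ and a given class of functions.

**Definition 4.1.** A rule is *local* if, apart from these inputs, $\Phi_t$ depends only on $(X_0,a_0,\dots,X_t,a_t)$ and on the rewards and transition laws at $X_0,\dots,X_t$. A local rule is *reward-free* if it does not use those rewards. It is *memoryless* if it uses only $t$, $(X_t,a_t)$ and the rewards and transition laws at $X_t$.

The UVIP rule is both memoryless and reward-free. Some restriction such as locality is needed, since an unrestricted rule could simply use $V^\star$.

Suppose that a function $V_t$ is chosen once $(X_t,a_t)$ is known, and let $\Phi_t=V_t-P^{a_t}V_t(X_t)$. If these functions are uniformly bounded, summation by parts gives

$$U_\Phi\le V_{-1}(x)+\sum_{t\ge0}\gamma^t\rho_{V_t}(X_t,a_t)+\sum_{t\ge0}\gamma^t\big(V_t(X_t)-V_{t-1}(X_t)\big).\tag{2}$$

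The dual bound thus pays for violations and for changes of the function. UVIP makes no changes, and may pay for the same violation about $H$ times.

In a finite MDP there is a simple alternative. Start from $V_{-1}=V^\pi$, and at each step raise the value at $X_t$ just enough to remove the current violation. The functions never exceed $V^\star$, so (2) gives

$$U_\Phi\le V^\pi(x)+\sum_{y\in\mathsf X}\Delta_\pi(y).$$

The horizon has disappeared, but the bound is useless in a large state space. There, corrections must generalize across states. A correction at one state can then create violations at others, and the controller will seek these out. Our results bound the total cost of this process.

## 5 A Model-Free Procedure

Once a good local penalty is known to exist, we do not have to compute it. Its guarantee shows that a function fitted after the scenario has been drawn still yields a valid bound.

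A *scenario* is an array of independent seeds $(\xi_{t,j})$, with $t\ge0$ and $1\le j\le M$. For an action sequence, put $Y_{t,j}=\psi(X_t,a_t,\xi_{t,j})$ and $X_{t+1}=Y_{t,1}$. Define

$$S(V)=\sup_{a_0,a_1,\dots}\ \sum_{t\ge0}\gamma^t\Big[r^{a_t}(X_t)+\frac\gamma M\sum_{j=1}^MV(Y_{t,j})-V(X_t)\Big]_+ .\tag{3}$$

This is the value of a deterministic control problem. Let $\mathcal L$ be a $d$-dimensional space of functions, and let $\mathcal L_+$ be its set of nonnegative elements.

**Algorithm 1.** *Input:* $x$, $V^\pi$, $\mathcal L$, sample sizes $m$ and $M$, and a multiplier $\kappa$.

1. Draw $m$ independent scenarios, and let $S_1,\dots,S_m$ be the corresponding functionals (3).
2. Return
$$\widehat V_\kappa(x)=V^\pi(x)+\min_{h\in\mathcal L_+}\Big\{h(x)+\frac\kappa m\Big(d\|h\|+\sum_{i=1}^mS_i(V^\pi+h)\Big)\Big\}.$$

Step 2 is a convex problem in $d$ variables. A maximizing action sequence in (3) supplies a subgradient of $S_i$.

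## 6 Theoretical Results

We first treat linear classes.

**A1.** $\mathcal L$ is a $d$-dimensional space of bounded functions on $\mathsf X$ that contains the constants.

Write $\varepsilon=\min_{h\in\mathcal L}\|h-\Delta_\pi\|$. This number need not be small or known.

**Theorem 6.1.** *Under A1 there is a local rule such that, on every trajectory,*

$$U_\Phi\le V^\pi(x)+\inf_{h\in\mathcal L_+}\Big\{h(x)+2d\|h\|+2\sum_{t\ge0}\gamma^t\rho_{V^\pi+h}(X_t,a_t)\Big\}.\tag{4}$$

*In particular,*

$$V^\star(x)\le V^{\rm up}_\Phi(x)\le V^\star(x)+2d\big(\|\Delta_\pi\|+2\varepsilon\big)+4H\varepsilon .\tag{5}$$

*Proof.* See Section A.4.

If $\Delta_\pi\in\mathcal L$, this is (1) with the factor $2d+1$. Inequality (4) says more, because its minimizer may differ from one trajectory to another.

For the sampled procedure, put $\eta_M=\operatorname{osc}(V^\star)\sqrt{\log(2|\mathsf A|)/(2M)}$.

**Theorem 6.2.** *Assume A1. For all $m,M\ge1$ the following hold.*

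1. $\mathsf E\,\widehat V_2(x)\ge V^\star(x)$.
2. *For every $\kappa\ge1$,*
$$\mathsf E\,\widehat V_\kappa(x)\le V^\star(x)+\kappa\Big(\frac{d(\|\Delta_\pi\|+2\varepsilon)}m+2H\varepsilon+H\eta_M\Big).$$
3. *If the rewards lie in $[0,R_{\max}]$ and $\beta\in(0,1)$, then with probability at least $1-\beta$,*
$$V^\pi(x)\le V^\star(x)\le\widehat V_4(x)+\frac{6R_{\max}H\log(1/\beta)}m .$$

*Proof.* See Section A.4.

The error bound for approximate UVIP in [1] contains a term of order $H\|\Delta_\pi\|$, which sampling does not reduce. It also contains a covering radius and a Dudley integral of the state-action space. In part 2 the first term becomes $O(d\|\Delta_\pi\|/m+H\varepsilon)$, and the geometry of the state space does not enter. The interval in part 3 contains no unknown constants. The upper bounds in parts 1 and 3 remain valid if $V^\pi$ is replaced by any fixed estimate with values in $[0,R_{\max}H]$.

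**General classes.** Let $\mathcal F$ be a nonempty class of functions from a set $\mathsf Z$ to $[0,1]$; other ranges follow by scaling. A *tree* of depth $k$ assigns a point $z_s\in\mathsf Z$ to each sign sequence $s$ of length less than $k$. It is *$\delta$-shattered* if there are numbers $w_s$ and functions $h_\sigma\in\mathcal F$, $\sigma\in\{\pm1\}^k$, with

$$\sigma_{t+1}\big(h_\sigma(z_{\sigma_{1:t}})-w_{\sigma_{1:t}}\big)\ge\delta/2\qquad(0\le t<k).$$

The supremum of such depths is the sequential fat-shattering dimension $\mathrm{fat}_\delta(\mathcal F)$ [20]. Define

$$\mathfrak D_N(\mathcal F)=\sup_{0<\delta\le1}\delta\min\{\mathrm{fat}_\delta(\mathcal F),N\},\qquad
\mathfrak R_\gamma(\mathcal F)=\sup_z\mathsf E\sup_{h\in\mathcal F}\sum_{t\ge1}\gamma^t\sigma_th(z_{\sigma_{1:t-1}}).$$

In the second formula $z$ ranges over infinite trees and the signs are independent and uniform. It is the discounted form of sequential Rademacher complexity, which governs minimax regret in online learning.

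**Theorem 6.3.** *Let $\mathsf Z=\mathsf X$ and $K=400\big(1+\mathfrak D_{mH}(\mathcal F)\big)\log^3(2mHM)$. Put*

$$\widehat V_{\mathcal F}(x)=V^\pi(x)+\inf_{h\in\mathcal F}\Big\{h(x)+\frac2m\sum_{i=1}^mS_i(V^\pi+h)\Big\}+\frac Km .$$

*Then*

$$V^\star(x)\le\mathsf E\,\widehat V_{\mathcal F}(x)\le V^\star(x)+\frac Km+4H\inf_{h\in\mathcal F}\|h-\Delta_\pi\|+2H\eta_M .$$

*Proof.* See Section A.4.

**The optimal factor.** An *instance over $\mathcal F$* consists of an MDP, a policy $\pi$, an initial state $x$ and a feature map $\phi:\mathsf X\to\mathsf Z$, such that $V^\pi+h\circ\phi$ is an upper solution for some $h\in\mathcal F$. A rule knows $\mathcal F$ and $\phi$, but not $h$. In every such instance the true gap is at most one. Let

$$G^{\rm loc}_\gamma(\mathcal F)=\inf_{\text{local rules}}\ \sup_{\text{instances}}\big(V^{\rm up}_\Phi(x)-V^\pi(x)\big),$$

and define $G^{\rm free}_\gamma(\mathcal F)$ in the same way with reward-free rules. The lower bounds use the following condition.

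**A2.** For every $z\in\mathsf Z$ there is $\bar z\in\mathsf Z$ such that $h(\bar z)=1-h(z)$ for all $h\in\mathcal F$.

Every class can be extended to satisfy A2 by doubling its domain. This changes neither $\mathfrak D_N$ nor $\mathfrak R_\gamma$, since replacing $\bar z$ by $z$ at a node amounts to exchanging its two subtrees.

**Theorem 6.4.** *There is an absolute constant $C$ such that, under A2,*

$$\frac\gamma4\,\mathfrak D_H(\mathcal F)\le G^{\rm loc}_\gamma(\mathcal F)\le C\big(1+\mathfrak D_H(\mathcal F)\big)\log^3(2H),$$

$$\mathfrak R_\gamma(\mathcal F)\le G^{\rm free}_\gamma(\mathcal F)\le1+2\,\mathfrak R_\gamma(\mathcal F).$$

*The upper bounds hold without A2. The lower bounds use three actions, and hold even for rules that know the whole transition kernel.*

*Proof.* See Section A.5.

**Proposition 6.5.**

1. *For every memoryless rule there is a three-state MDP with $\|\Delta_\pi\|=1$ and $V^{\rm up}_\Phi(x)-V^\star(x)\ge\gamma H/4$.*
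2. *For every local rule and $d\ge3$ there is an MDP with at most $d$ states, $\|\Delta_\pi\|=1$ and $V^{\rm up}_\Phi(x)-V^\star(x)\ge\gamma\min\{d,H\}/16$.*
3. *There is a class with $\mathfrak D_H(\mathcal F)=1$ and $G_\gamma^{\rm loc}(\mathcal F)\ge\frac14\log H$ for all $\gamma\ge1/2$.*

*Proof.* See Section A.6.

Part 2 shows that the order $d$ in (5) is optimal for $d\le H$. Applied with at least $H$ states and with $\mathcal L$ the constants, it shows that the term $H\varepsilon$ is also necessary. Part 3 shows that the logarithms in Theorem 6.4 cannot all be removed.

## 7 Examples

**Standard classes.** The functions that $\delta$-shatter a tree are $\delta$-separated. Hence $\mathrm{fat}_\delta$ is at most the binary logarithm of the packing number in the supremum norm. For a finite class this gives $\mathfrak D_H\le\log_2|\mathcal F|$.

For all $[0,1]$-valued functions on $d$ points, $\mathfrak D_H=\min\{d,H\}$. For the same class and $\gamma\ge1/2$, $\mathfrak R_\gamma$ is of order $\sqrt{H\min\{d,H\}}$. Thus, when $d\ll H$, observing rewards improves the factor from $\sqrt{dH}$ to $d$.

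A Hölder ball of smoothness $s$ on $[0,1]^p$ has $\mathrm{fat}_\delta\asymp\delta^{-p/s}$ for small $\delta$, so $\mathfrak D_H\asymp H^{[1-s/p]_+}$. Up to logarithms, Lipschitz errors therefore cost at most $H^{1-1/p}$, and the horizon disappears when $s\ge p$.

**No fixed function suffices.** For $\sigma\in\{\pm1\}$, let $\mathcal M_\sigma$ have states and actions in $\{0,\pm1\}$, with uniform signs as seeds.

- Action $0$ stays in place with reward $0$. The policy $\pi$ always uses it.
- At state $0$, action $a=\pm1$ has reward $-\gamma/2$ and leads to $a\xi$.
- At state $y=\pm1$, actions $\pm1$ have reward $\mathbb 1\{y=\sigma\}$ and lead to $0$.

Then $V^\pi=0$ and $V^\star(y)=\mathbb 1\{y=\sigma\}$. Join the two MDPs by an initial state $x$ that leads, with reward $0$, to state $0$ of $\mathcal M_\xi$. Let $\mathcal L$ consist of the functions that do not distinguish the two copies, so that $d=4$.

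By the calculation in Section A.6, the penalty generated by any fixed element of $\mathcal L$ gives $V^{\rm up}_\Phi(x)\ge\gamma^2H/4$, although $V^\star(x)=0$. No amount of training changes this. Each single trajectory, however, is fitted without violation by some $h\in\mathcal L_+$ with $h(x)=0$ and $\|h\|=1$. So (4) gives $V^{\rm up}_\Phi(x)\le8$ for every $\gamma$.

## 8 Conclusion and Future Work

The horizon factor in (1) comes from keeping the penalty fixed. When the penalty learns from the visited states, the factor is governed by the complexity of the candidate upper solutions. The same argument justifies fitting those candidates in hindsight.

Our results concern validity and tightness, and do not bound running time. The deterministic problem (3) can be expensive, as the simulation lower bounds of [24] lead one to expect. Making $H\eta_M$ small also requires $M$ to grow with the horizon. We have not determined the exact power of the logarithm in Theorem 6.4, or the optimal factor for every class that violates A2.

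## A Proof of the Main Results

### A.1 A deterministic game

The game has $m$ episodes of $T$ rounds. Each episode starts at $x_0=x$, and the learner announces a number $u_0\ge0$. Round $t=0,\dots,T-1$ proceeds as follows.

1. An opponent reveals a real number $c_t$ and a probability measure $p_t$ on $\mathsf X$.
2. The learner announces a bounded function $g_t\ge0$ on the support of $p_t$.
3. The opponent picks $x_{t+1}$ in that support, and we set $u_{t+1}=g_t(x_{t+1})$.

The learner remembers earlier episodes. Define

$$\ell_t=\gamma^t[c_t+\gamma p_tg_t-u_t]_+,\qquad J_\mu=\sum_{\text{episodes}}\Big(u_0+\mu\sum_{t<T}\ell_t\Big).$$

We number the terms of $J_\mu$ chronologically by $k=1,2,\dots$. Each is either an opening term $u_0$ or a round term $\mu\ell_t$. A fixed function $h\ge0$ defines the strategy $u_0=h(x)$, $g_t=h$, whose cost we denote by $J_\mu(h)$.

Since $u_T\ge0$, telescoping gives, in every episode,

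$$\sum_{t<T}\gamma^t\Big(c_t-\gamma\big(g_t(x_{t+1})-p_tg_t\big)\Big)\le u_0+\sum_{t<T}\ell_t .\tag{6}$$

### A.2 A strategy for linear classes

**Proposition A.1.** *Assume A1 and let $\mu>0$. There is a strategy such that, against every opponent,*

$$J_\mu\le J_{2\mu}(h)+2\mu d\|h\|\qquad\text{for all }h\in\mathcal L_+ .$$

*It satisfies $\|g_t\|\le mH\sup|c|$. For $m=1$ it does not depend on $T$.*

*Proof.* Put $\lambda=1/(2\mu)$. Let $\mathcal C$ be the cone of linear functionals on $\mathcal L$ that are nonnegative on $\mathcal L_+$. It contains every evaluation functional $e_y$. These span the dual space, so $\mathcal C$ has nonempty interior. Since $\|h\|\pm h\in\mathcal L_+$, we have $|v(h)|\le v(1)\|h\|$ for $v\in\mathcal C$.

We may therefore draw $v$ from the density on $\mathcal C$ proportional to $e^{-\lambda v(1)}$. By scaling, the normalizing integral is proportional to $\lambda^{-d}$. Differentiating it gives $\mathsf E\,v(1)=d/\lambda$.

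Let $\tau_k(h)$ be the $k$-th term of $J_{2\mu}(h)$. It is convex, continuous and nonnegative on $\mathcal L_+$, and the learner knows it before making the $k$-th announcement. Set

$$\Psi_k(v)=\inf_{h\in\mathcal L_+}\Big\{v(h)+\sum_{j\le k}\tau_j(h)\Big\}.$$

These functions are concave, and $0=\Psi_0\le\dots\le\Psi_k\le\sum_{j\le k}\tau_j(0)$. For $v$ in the interior of $\mathcal C$ the infimum is attained, and every minimizer is a supergradient. Hence, for almost every $v$, the minimizer $h_k^v$ is unique and equals $\nabla\Psi_k(v)$.

Fix $j\le k$ and $y\in\mathsf X$, and put $\Gamma=\Psi_k-\Psi_j\ge0$. For $s>0$ we have $\mathcal C+se_y\subset\mathcal C$ and $e_y(1)=1$. A change of variables therefore gives

$$\mathsf E\,\Gamma(v+se_y)\le e^{\lambda s}\,\mathsf E\,\Gamma(v).$$

As $s\downarrow0$, the nonnegative quotients $(\Psi_k(v+se_y)-\Psi_k(v))/s$ increase to $h_k^v(y)$. Monotone convergence with $j=0$ shows that $h_k=\mathsf E\,h_k^v$ is a well-defined element of $\mathcal L_+$. For general $j$ it then gives

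$$h_k(y)-h_j(y)\le\lambda\,\mathsf E(\Psi_k-\Psi_j).\tag{7}$$

The case $j=0$ also yields $\|h_k\|\le mH\sup|c|$.

Write $z_k=\mathsf E(\Psi_k-\Psi_{k-1})$. Using $h_k^v$ as a candidate in $\Psi_{k-1}$ shows that $\tau_k(h_k^v)\le\Psi_k(v)-\Psi_{k-1}(v)$. By Jensen's inequality, $\tau_k(h_k)\le z_k$.

At an opening term the learner announces $h_k(x)$, which costs at most $z_k$. At a round term it announces $g_t=h_k$. In that case $u_t=h_{k-1}(x_t)$, and (7) gives

$$\ell_t\le\frac{\tau_k(h_k)}{2\mu}+\big[h_k(x_t)-h_{k-1}(x_t)\big]_+\le\frac{z_k}{2\mu}+\lambda z_k=\frac{z_k}\mu .$$

Summing over $k$, we obtain for every $h\in\mathcal L_+$

$$J_\mu\le\sum_kz_k\le J_{2\mu}(h)+\mathsf E\,v(h)\le J_{2\mu}(h)+d\|h\|/\lambda .\qquad\square$$

### A.3 A strategy for general classes

**Lemma A.2.** *Suppose that the numbers and function values announced by $n$ strategies always differ by at most $D$. For $0<\mu<\mu'$ there is a strategy that announces convex combinations of them and satisfies, for each of the $n$ strategies $e$,*

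$$J_\mu\le J_{\mu'}(e)+\frac{D\log n}{1/\mu-1/\mu'} .$$

*Proof.* Let $\lambda=(1/\mu-1/\mu')/D$, and let $\tau_k(e)\ge0$ be the $k$-th term of $J_{\mu'}(e)$. Starting from the uniform distribution $q_0$, set

$$q_k(e)=q_{k-1}(e)\exp\big(z_k-\lambda\tau_k(e)\big),$$

where $z_k\ge0$ normalizes $q_k$. The $k$-th announcement is the $q_k$-average of those of the given strategies.

Nonnegativity of $\mathrm{KL}(q_k\|q_{k-1})$ gives $\lambda\,q_k\tau_k\le z_k$. Since $q_{k-1}\ge e^{-z_k}q_k$, the total variation distance between $q_k$ and $q_{k-1}$ is at most $1-e^{-z_k}\le z_k$.

An opening term therefore costs at most $z_k/\lambda$. At a round term, $u_t$ is the $q_{k-1}$-average of the values $u_t(e)$. It is within $Dz_k$ of their $q_k$-average, so

$$\ell_t\le\frac{q_k\tau_k}{\mu'}+Dz_k\le\frac{z_k}{\lambda\mu}.$$

Hence $J_\mu\le\sum_kz_k/\lambda$. Finally, $q_k(e)\le1$ implies $\sum_kz_k\le\log n+\lambda J_{\mu'}(e)$. $\square$

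A *predictor* receives points one at a time and answers each with a number in $[0,1]$. It gets no feedback.

**Lemma A.3** (see [19, 20]). *Let $\delta=2^{-j}$ and $f=\mathrm{fat}_\delta(\mathcal F)<\infty$. There is a set of at most $(1+n2^j)^f$ predictors with the following property. For every $h\in\mathcal F$ and every sequence of at most $n$ points, one of them is within $2\delta$ of $h$ at all these points.*

*Proof.* Partition $[0,1]$ into $2^j$ intervals of length $\delta$, and put $\mathrm{fat}_\delta(\emptyset)=-1$. A predictor maintains a set $\mathcal G$, initially $\mathcal F$. At a point $z$, let $\mathcal G_I=\{g\in\mathcal G:g(z)\in I\}$. By default the predictor answers with the midpoint of an interval maximizing $\mathrm{fat}_\delta(\mathcal G_I)$, with ties broken in a fixed order.

Each predictor is specified by a list of at most $f$ pairs (time, interval). At a listed time it answers with the midpoint of the listed interval $I$, and replaces $\mathcal G$ by $\mathcal G_I$. There are at most $(1+n2^j)^f$ lists.

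Given $h$, list the times at which the default answer errs by more than $2\delta$, together with the interval $I$ containing $h(z)$. Then $h$ stays in $\mathcal G$. At a listed time, $I$ is at distance at least $\delta$ from the default interval. If $\mathrm{fat}_\delta(\mathcal G_I)$ equalled $\mathrm{fat}_\delta(\mathcal G)$, so would the dimension for the default interval. Joining the two shattered trees under the root $z$ would then give a deeper tree shattered by $\mathcal G$. So each listed time lowers the dimension, and there are at most $f$ of them. $\square$

**Proposition A.4.** *Let $N=mH$ and $T=\lceil H\log N\rceil$. Suppose that every $p_t$ has at most $M$ support points. With $K$ as in Theorem 6.3, there is a $[0,1]$-valued strategy such that*

$$J_1\le J_2(h)+K-1\qquad\text{for all }h\in\mathcal F .$$

*Proof.* Write $\mathfrak D=\mathfrak D_N(\mathcal F)$. Let $L$ be the largest integer $j\ge1$ with $2^{-j}N>\mathfrak D+1$, and let $L=0$ if there is none. Then

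$$2^L\le N,\qquad2^{-L}N\le2(\mathfrak D+1),\qquad\mathrm{fat}_{2^{-j}}(\mathcal F)\le2^j\mathfrak D\quad(1\le j\le L).$$

Feed the predictors the point $x$ at the start of each episode, and the support of $p_t$, in a fixed order, in each round. The number of points is at most $n=m(1+TM)\le2N^2M$. Let $\mathcal E_j$ be the set given by Lemma A.3 for $\delta=2^{-j}$. Then

$$\log|\mathcal E_j|\le3\cdot2^j\,\mathfrak D\log(2NM).$$

Each chain $(e_1,\dots,e_L)\in\mathcal E_1\times\dots\times\mathcal E_L$ defines a strategy. At a given point, put $f_0=1/2$, and let $f_j$ be the projection of the answer of $e_j$ onto $[f_{j-1}-6\cdot2^{-j},\,f_{j-1}+6\cdot2^{-j}]$. The strategy announces $f_L\in[0,1]$.

Fix $h\in\mathcal F$ and a play of the opponent. Choose each $e_j$ to be accurate for $h$. Then no projection changes an answer, and all announcements are within $2\cdot2^{-L}$ of $h$. This chain has cost

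$$J_2\le J_2(h)+(2m+8mH)\,2^{-L}\le J_2(h)+20(\mathfrak D+1).$$

If $L=0$, we are done. Otherwise, regard the chains as the leaves of a tree, and put $1/\mu_j=1-j/(2L)$. Thus $\mu_0=1$ and $\mu_L=2$. Working upwards, combine the children of each node at depth $j-1$ by Lemma A.2, with parameters $(\mu_{j-1},\mu_j)$.

All leaves below such a node announce values within $12\cdot2^{-j}$ of their common $f_{j-1}$, and so do their convex combinations. We may therefore take $D=24\cdot2^{-j}$. Level $j$ adds at most

$$2L\cdot24\cdot2^{-j}\log|\mathcal E_j|\le144\,L\,\mathfrak D\log(2NM).$$

Following the chosen chain, the strategy at the root satisfies

$$J_1\le J_2(h)+20(\mathfrak D+1)+144\,L^2\,\mathfrak D\log(2NM).$$

The claim follows because $144L^2\le300\log^2N$ and $21\le100\log^32$. $\square$

### A.4 Proofs of Theorems 6.1–6.3

Under A1, adding $\varepsilon$ to a best approximation of $\Delta_\pi$ gives a function $h^\circ\in\mathcal L_+$ with

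$$0\le h^\circ-\Delta_\pi\le2\varepsilon .\tag{8}$$

*Proof of Theorem 6.1.* Play one episode along the trajectory, with

$$p_t=P^{a_t}(\cdot|X_t),\qquad c_t=r^{a_t}(X_t)+\gamma p_tV^\pi-V^\pi(X_t).\tag{9}$$

Use Proposition A.1 with $\mu=1$, and set $\Phi_t=\Phi_t^\pi+g_t-p_tg_t$. This is a local rule. By telescoping, $U_{\Phi^\pi}=V^\pi(x)+\sum_t\gamma^tc_t$. Hence $U_\Phi-V^\pi(x)$ is the limit of the left side of (6) as $T\to\infty$, and (4) follows.

By (8), $\rho_{V^\pi+h^\circ}\le2\gamma\varepsilon$. Inserting $h^\circ$ in (4) and using $1+\gamma H=H$ gives (5). $\square$

*Proof of Theorem 6.2.* Let $\pi^\star$ be an optimal deterministic policy. Play one episode per scenario, with

$$a_t=\pi^\star(X_t),\qquad p_t=\frac1M\sum_{j=1}^M\delta_{Y_{t,j}},\qquad c_t=r^{a_t}(X_t)+\gamma p_tV^\pi-V^\pi(X_t).$$

These actions are among those considered in (3), so

$$J_\mu(h)\le m\,h(x)+\mu\sum_iS_i(V^\pi+h).\tag{10}$$

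Let $\mathcal H_t$ be the history of the game just before $p_t$ is revealed. Given $\mathcal H_t$, the $Y_{t,j}$ are i.i.d. By exchangeability, the law of $X_{t+1}=Y_{t,1}$ given $(\mathcal H_t,p_t)$ is $p_t$. The function $g_t$ is determined by $(\mathcal H_t,p_t)$, so $g_t(X_{t+1})-p_tg_t$ has mean zero. Thus (6) gives

$$\mathsf E\sum_{\text{episodes}}\sum_{t<T}\gamma^tc_t\le\mathsf E\,J_1 .\tag{11}$$

The Bellman equation shows that, in each episode,

$$\mathsf E\sum_{t<T}\gamma^tc_t=\Delta_\pi(x)-\gamma^T\mathsf E\,\Delta_\pi(X_T).\tag{12}$$

*Part 1.* Proposition A.1 with $\mu=1$ and (10) give $J_1\le m(\widehat V_2(x)-V^\pi(x))$. Combine this with (11) and (12), and let $T\to\infty$.

*Part 2.* For a fixed action sequence, put

$$\zeta_t=\gamma\Big(\frac1M\sum_jV^\star(Y_{t,j})-P^{a_t}V^\star(X_t)\Big).$$

By Hoeffding's lemma, the conditional mean of $e^{\theta[\zeta_t]_+}$ given the earlier seeds is at most $2\exp\big(\theta^2\operatorname{osc}(V^\star)^2/(8M)\big)$. Sum over the $|\mathsf A|^n$ action sequences of length $n$, apply Jensen's inequality and optimize over $\theta>0$. This gives $\mathsf E\max\sum_{t<n}[\zeta_t]_+\le n\eta_M$. Since

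$$\sum_t\gamma^t[\zeta_t]_+=(1-\gamma)\sum_{n\ge1}\gamma^{n-1}\sum_{t<n}[\zeta_t]_+$$

and $V^\star$ is an upper solution, we obtain

$$\mathsf E\,S(V^\star)\le H\eta_M .\tag{13}$$

By (8), $S(V^\pi+h^\circ)\le S(V^\star)+2\gamma H\varepsilon$. Inserting $h^\circ$ in Algorithm 1 proves the claim.

*Part 3.* Use Proposition A.1 with $\mu=2$, so that $J_2\le m(\widehat V_4(x)-V^\pi(x))$. Let $B=R_{\max}H$. Within an episode put $E_t=\gamma^t(\Delta_\pi(X_t)-u_t)$, and note that $E_t\le\gamma^tB$. Along $\pi^\star$ we have $c_t+\gamma p_t\Delta_\pi-\Delta_\pi(X_t)=\zeta_t$. By the definition of $\ell_t$,

$$E_t+\gamma^t\zeta_t\le\ell_t+\mathsf E\big[[E_{t+1}]_+\mid\mathcal H_t,p_t\big].$$

The left side is at most $2B$, so we may replace $\ell_t$ by $\min\{\ell_t,2B\}$. Set

$$b_t=\frac{[E_t]_+}{6B}\le\frac{\gamma^t}6,\qquad w_t=\frac{\min\{\ell_t,2B\}}{6B}\le\frac13 .$$

Since $\mathsf E[\zeta_t\mid\mathcal H_t]=0$, we get $b_t\le\mathsf E[b_{t+1}+w_t\mid\mathcal H_t]$.

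For $b\in[0,1/6]$ and $w\in[0,1/3]$ we have $(1-b)(1-e^{-2w})\ge\frac56\cdot2w(1-w)\ge w$. Equivalently, $(1-b)e^{-2w}\le1-b-w$. Hence $(1-b_t)\exp(-2\sum_{s<t}w_s)$ is a supermartingale. Using $1-b_0\le e^{-E_0/(6B)}$, we obtain

$$\mathsf E\Big[\exp\Big(\frac{\Delta_\pi(x)-u_0-2\sum_{t<T}\ell_t}{6B}\Big)\,\Big|\,\mathcal H_0\Big]\le\frac1{1-\gamma^T}.$$

Apply this to the $m$ episodes in turn, use the bound on $J_2$, and let $T\to\infty$. The result is

$$\mathsf E\exp\Big(\frac{m\,(V^\star(x)-\widehat V_4(x))}{6B}\Big)\le1 .$$

Markov's inequality completes the proof. $\square$

*Proof of Theorem 6.3.* Play the same game with the strategy and the value of $T$ from Proposition A.4. Every $h\in\mathcal F$ satisfies $c_t\le[c_t+\gamma p_th-h(X_t)]_++1$, and $mH\gamma^T\le1$. Consequently, for all $h\in\mathcal F$ simultaneously,

$$J_1+\sum_{\text{episodes}}\sum_{t\ge T}\gamma^tc_t\le m\,h(x)+2\sum_iS_i(V^\pi+h)+K .$$

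By (11) and (12), the left side has mean at least $m\Delta_\pi(x)$. This proves the first inequality.

The second follows from (13) and the bound $S(V^\pi+h)\le S(V^\star)+(2H-1)\|h-\Delta_\pi\|$. $\square$

### A.5 Proof of Theorem 6.4

For the upper bounds we identify $\mathcal F$ with $\mathcal F\circ\phi$, which does not increase either complexity. Let $c_t$ be given by (9), and let $h\in\mathcal F$ be such that $V^\pi+h$ is an upper solution. Then

$$c_t\le h(X_t)-\gamma P^{a_t}h(X_t)\le1 .\tag{14}$$

*Upper bound for local rules.* Take $m=1$ and $M=\lceil H^2\rceil$. Given the trajectory, let $p_t$ now be the empirical measure of $X_{t+1}$ together with $M-1$ auxiliary independent draws from $P^{a_t}(\cdot|X_t)$. Write $\mathsf E'$ for expectation over all auxiliary draws. Run the strategy of Proposition A.4, and set

$$\Phi_t(X_{t+1})=\Phi^\pi_t(X_{t+1})+\mathbb 1\{t<T\}\,\mathsf E'\big[g_t(X_{t+1})-p_tg_t\big].$$

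The function $g_t$ depends on $X_{t+1}$ only through $p_t$. By exchangeability, the added term has mean zero when $X_{t+1}\sim P^{a_t}(\cdot|X_t)$. So this defines a local rule.

By (6) and (14), on every trajectory,

$$U_\Phi-V^\pi(x)\le\mathsf E'J_1+H\gamma^T\le\mathsf E'J_2(h)+K .$$

Moreover, $\mathsf E'|p_th-P^{a_t}h(X_t)|\le1/M+1/(2\sqrt M)$. With (14), this gives

$$\mathsf E'J_2(h)\le1+2H\Big(\frac1M+\frac1{2\sqrt M}\Big)\le4 .$$

Since $2HM\le(2H)^3$, the bound follows.

*Upper bound for reward-free rules.* For a bounded function $G$ on $\mathcal F$, define

$$\mathcal R_t(G)=\sup_z\mathsf E\sup_{f\in\mathcal F}\Big\{G(f)+2\sum_{s\ge1}\gamma^{t+s}\sigma_sf(z_{\sigma_{1:s-1}})\Big\}.$$

This functional is convex and 1-Lipschitz in the supremum norm. It satisfies $\mathcal R_t(G)\ge\sup G$ and $\mathcal R_0(0)=2\mathfrak R_\gamma(\mathcal F)$. Put

$$G_t(f)=\sum_{s<t}\gamma^{s+1}\big(f(X_{s+1})-P^{a_s}f(X_s)\big),\qquad W_t=\mathcal R_t(G_t).$$

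Regard $W_{t+1}$ as a function of the next state. Let $Y,Y'$ be independent draws from $P^{a_t}(\cdot|X_t)$, and write $e_y(f)=f(y)$. Applying convexity twice gives

$$\begin{aligned}P^{a_t}W_{t+1}(X_t)&\le\mathsf E\,\mathcal R_{t+1}\big(G_t+\gamma^{t+1}(e_Y-e_{Y'})\big)\\&\le\tfrac12\,\mathsf E\big[\mathcal R_{t+1}(G_t+2\gamma^{t+1}e_Y)+\mathcal R_{t+1}(G_t-2\gamma^{t+1}e_Y)\big]\le W_t .\end{aligned}$$

The last step holds because any two trees can be joined under the root $Y$.

Now take $\Phi_t=\Phi^\pi_t+\gamma^{-t-1}\big(W_{t+1}-P^{a_t}W_{t+1}(X_t)\big)$. The added term is bounded by one, and the rule is reward-free. Up to time $T$, the added terms contribute a discounted penalty of at least $W_T-W_0\ge G_T(h)-2\mathfrak R_\gamma(\mathcal F)$. On the other hand, (14) gives $\sum_{t<T}\gamma^tc_t\le1+G_T(h)$. Subtracting and letting $T\to\infty$ yields $U_\Phi-V^\pi(x)\le1+2\mathfrak R_\gamma(\mathcal F)$.

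*Lower bounds.* We use the following observation.

**Lemma A.5.** *Draw an instance at random from a finite family, and let the controller's strategy depend on it. Suppose that, for each $t$, the law of $X_{t+1}$ given the information used to form $\Phi_t$ is $P^{a_t}(\cdot|X_t)$. Then, for some instance, $V^{\rm up}_\Phi(x)$ is at least the overall mean of the unpenalized return.*

*Proof.* Each $\Phi_t(X_{t+1})$ has mean zero. The average of $V^{\rm up}_\Phi(x)$ over the family is therefore at least the mean return. $\square$

Fix a tree $z$ of depth $k$. The states are the sign sequences of length at most $k$, and $x$ is the empty sequence. Put $\phi(s,+1)=z_s$ and $\phi(s,-1)=\bar z_s$, with $\phi(x)$ arbitrary. The seeds are uniform signs.

For each $\sigma\in\{\pm1\}^k$ we will choose $h_\sigma\in\mathcal F$ and a function $u^\sigma\le h_\sigma\circ\phi$ with $u^\sigma(x)=0$. Instance $\sigma$ has the following actions.

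- Action $0$ stays in place with reward $0$. The policy $\pi$ always uses it, so $V^\pi=0$.
- At a state $s$ of length less than $k$, action $a=\pm1$ leads to $(s,a\xi)$ with reward $u^\sigma(s)-\gamma/2$.
- At a state $s$ of length $k$, actions $\pm1$ stay in place with reward $(1-\gamma)u^\sigma(s)$.

By A2, the average of $h_\sigma\circ\phi$ over the two children of a state is $1/2$. Hence $h_\sigma\circ\phi$ is an upper solution. The kernel does not depend on $\sigma$.

Draw $\sigma$ uniformly. Let the controller play $a_t=\sigma_{t+1}\xi_t$ for $t<k$, and $a_t=1$ afterwards. Then $X_t=\sigma_{1:t}$ for $t\le k$, and the return is

$$\sum_{t=1}^k\gamma^t\big(u^\sigma(\sigma_{1:t})-\tfrac12\big).\tag{15}$$

The actions are independent of $\sigma$. So, given $(X_0,a_0,\dots,X_t,a_t)$, the state $X_{t+1}$ has law $P^{a_t}(\cdot|X_t)$.

For reward-free rules, Lemma A.5 applies at once. Choose $h_\sigma$ to nearly maximize $\sum_{t\le k}\gamma^t\sigma_th(z_{\sigma_{1:t-1}})$, and put $u^\sigma=h_\sigma\circ\phi$ away from $x$. Then (15) equals $\sum_{t\le k}\gamma^t\sigma_t\big(h_\sigma(z_{\sigma_{1:t-1}})-\frac12\big)$. Taking the mean, and then the supremum over $z$ and $k$, gives $G^{\rm free}_\gamma(\mathcal F)\ge\mathfrak R_\gamma(\mathcal F)$.

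For local rules, take a $\delta$-shattered tree with its numbers $w_s$ and functions $h_\sigma$. On the nonempty prefixes of $\sigma$ put

$$u^\sigma(s,+1)=w_s+\delta/2,\qquad u^\sigma(s,-1)=1-w_s+\delta/2,$$

and put $u^\sigma=0$ elsewhere. Shattering gives $u^\sigma\le h_\sigma\circ\phi$. The rewards at $X_0,\dots,X_t$ depend only on $\sigma_{1:t}$, so Lemma A.5 applies again. The mean of (15) is

$$\frac\delta2\sum_{t=1}^k\gamma^t\ge\frac{\delta\gamma H}2\big(1-e^{-k/H}\big)\ge\frac{\gamma\delta}4\min\{k,H\}.\tag{16}$$

Taking the supremum over $\delta$ and $k\le\mathrm{fat}_\delta(\mathcal F)$ completes the proof. $\square$

### A.6 Proof of Proposition 6.5

*Part 1.* Take $\mathcal M_\sigma$ from Section 7, with $\sigma$ uniform and $x=0$. The controller plays $a_t=\sigma\xi_t$ at state $0$, and action $1$ elsewhere. It alternates between the states $0$ and $\sigma$, and earns $\gamma/(2(1-\gamma^2))\ge\gamma H/4$.

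At state $0$, everything that a memoryless rule uses is independent of $\sigma$. The other transitions are deterministic. So Lemma A.5 applies, and $V^\star(0)=0$.

*Part 2.* Let $k=\lfloor(d-1)/2\rfloor$, so that $k\ge d/4$. Use the transitions and rewards of Section A.5, but merge all sequences with the same length $t\ge1$ and the same last sign $b$. This leaves $2k+1\le d$ states. Put $u^\sigma(t,b)=\mathbb 1\{b=\sigma_t\}$.

This function solves the Bellman equation, so $V^\star=\Delta_\pi=u^\sigma$ and $V^\star(x)=0$. The rewards at the visited states reveal no future sign. Lemma A.5 and (16) with $\delta=1$ give the claim.

*Part 3.* Let $\mathsf Z=\{0,1,2,\dots\}$, and let $\mathcal F$ consist of the functions $h_j(z)=\mathbb 1\{z\ne j\}$, $j\ge1$. At most one of them vanishes at any point. Hence $\mathrm{fat}_\delta(\mathcal F)=1$ for $\delta\le1$, and $\mathfrak D_H(\mathcal F)=1$.

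Put $n=\lceil H\rceil$. The states are the sequences of at most $n-1$ distinct elements of $\{1,\dots,n\}$. The feature of a sequence is its last element, and the empty sequence $x$ has feature $0$. Action $0$ and the policy $\pi$ are as before.

Consider a state with $k\ge2$ unused elements, numbered modulo $k$. Action $a\in\{1,\dots,n\}$ appends the element numbered $a+\xi$, where $\xi$ is uniform modulo $n!$. In instance $j$, its reward is $1-\gamma+\gamma/k$ if $j$ is unused, and $-1$ otherwise. When $k=1$ these actions stay in place, with reward $1-\gamma$ if $j$ is unused and $-1$ otherwise. Then $h_j\circ\phi$ is an upper solution.

Draw $j$ uniformly from $\{1,\dots,n\}$. While $k\ge2$, the controller selects a uniform unused element other than $j$, and plays the action in $\{1,\dots,k\}$ that appends it. Afterwards it plays action $1$. This auxiliary randomization does not increase the supremum that defines $V^{\rm up}_\Phi$.

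The actions are independent of $j$ and of the selected elements. Given what the rule has seen, $j$ is uniform among the unused elements, and hence so is the next element. By Lemma A.5, some instance has

$$V^{\rm up}_\Phi(x)-V^\pi(x)\ge1+\sum_{k=2}^n\frac{\gamma^{n-k+1}}k .$$

For $\gamma\ge1/2$ we have $\gamma^{n-1}\ge\gamma^H\ge1/4$. The right side is therefore at least $\frac14\sum_{k=1}^nk^{-1}\ge\frac14\log H$. $\square$
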